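# Unfolding Around Voids: A Two-Thirds Law for the Length Distortion of Surface Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold learning seeks nearly isometric flat coordinates for curved data that may contain voids. We study how accurate such coordinates can be in dimension two. Consider a region of area $A$ and first Betti number $b$ in a complete oriented surface with curvature $|K|\le1$ and injectivity radius at least $1$. If $(1+b)A$ is below an absolute constant, we construct a locally injective map to the plane, possibly with overlaps, that changes all lengths by a factor of at most $1+C((1+b)A)^{2/3}$. The bound does not depend on the diameter or shape of the region, or on the total curvature inside its voids. For every $\gamma<1$, small $A$ and $3\le b\le A^{-\gamma}$, regions of the sphere show that it is optimal up to a factor depending on $\gamma$. Thus the linear relation between area and distortion known for discs fails with three voids. With no limit on the number of voids, no positive power of the area bounds the distortion.

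## 1 Introduction

Data sampled from a curved surface rarely cover a convex piece of it. Parallel Transport Unfolding (PTU) [Budninskiy et al., 2018] was designed for this situation. It rolls paths onto a tangent plane by Cartan development, so that a detour around a void no longer inflates distances. Its error bound requires the voids to hide little curvature. This leaves a question that comes before the choice of any algorithm: when the voids do hide curvature, does a nearly isometric unfolding exist, and how good can it be?

In this paper, we bound the best distortion using only the area of the region and its number of independent loops. We also show that the bound has the optimal order over a wide range of these two parameters.

### 1.1 Previous work

**Flat data.** The standard recovery guarantees for Isomap [Tenenbaum et al., 2000] and Hessian eigenmaps [Donoho and Grimes, 2003] assume that exact flat coordinates exist. So do the minimax embedding bounds of [Arias-Castro and Chau, 2020].

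**Curved discs.** For a disc of small area $A$, Chebyshev's conformal flattening has distortion $O(A)$, and spherical caps show that this order is optimal [Milnor, 1969]. Milnor asked whether the cap is the worst convex spherical region of a given area, and this was recently proved in [Petrunin, 2026]. For complete surfaces homeomorphic to the plane, [Bonk and Lang, 2003] bound the distortion in terms of total curvature. To apply these results to a region with voids, one must first fill the voids. This can increase the area by an arbitrary factor, and it is impossible if the region contains a loop that is not contractible in the surface.

**Ideas we borrow.** Absorbing excess length in oscillations goes back to [Nash, 1954] and [Kuiper, 1955]. They oscillate into extra dimensions, whereas here the room must come from the voids. We also use the ball-growth procedure of [Sandier, 1998] and [Jerrard, 1999], and a lifting argument of [John, 1968]. Our examples are inspired by the hierarchical frames of structural mechanics [Farr and Mao, 2008].

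### 1.2 Shortcomings of straight unfolding

Cartan development sends geodesics to straight lines, but a good unfolding cannot always do so. Take a small spherical triangle, join an interior point to its vertices, and thicken the six edges. The four vertices do not embed isometrically in the plane. A map that keeps the edges straight therefore has distortion bounded away from zero, however thin the edges are. Our theorem shows that the distortion tends to zero with the width once the edges may buckle.

### 1.3 Overview and contributions

A *region* $\Omega$ is a compact connected subsurface with piecewise smooth boundary. An *unfolding of distortion at most $\delta$* is a map $f$ from its interior to the plane such that every point has a neighborhood on which
$$e^{-\delta}d(x,y)\le|f(x)-f(y)|\le e^{\delta}d(x,y).$$
Such a map has no folds and changes the length of every curve by a factor of at most $e^\delta$. Distant parts may overlap, as they must when $\Omega$ has positive genus. Let $\mathcal D(\Omega)$ be the infimum of the possible $\delta$.

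**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $M$ be a complete oriented surface with $|K|\le1$ and injectivity radius at least $1$. If a region $\Omega\subset M$ has area $A$ and first Betti number $b$, and $(1+b)A\le c$, then*
$$\mathcal D(\Omega)\le C\big((1+b)A\big)^{2/3}.$$

**Theorem 2.** *(a) For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, whenever $A\le c_\gamma$ and $3\le b\le A^{-\gamma}$, some region of the unit sphere with area at most $A$ and first Betti number at most $b$ has*
$$\mathcal D(\Omega)\ge c_\gamma\,(bA)^{2/3}.$$
*(b) For every sufficiently small $A$, some region of the unit sphere with area at most $A$ has $\mathcal D(\Omega)\ge c/\log(1/A)$.*

Theorem 1 is proved in Section 3 and Appendix A, and Theorem 2 in Section 4.

### 1.4 Notations and assumptions

Throughout, $(M,g)$ is as in Theorem 1, $d$ is its distance, and balls are geodesic balls. We identify the plane with $\mathbb C$ and regard $M$ as a Riemann surface. The constants $c$, $C$ and those in $O(\cdot)$ are absolute unless they carry a subscript showing a dependence. We use the standard fact that smooth relatively compact subsets of $M$ with area below an absolute constant satisfy $\text{perimeter}^2\ge c\cdot\text{area}$ [Hebey, 1999, Ch. 3].

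## 2 Primer on Conformal Flattening

For small $L$, an *$L$-chart at $p$* is a holomorphic function $\Phi$ on $B(p,10L)$ with $\big|\log|d\Phi|\big|\le C_1L^2$. Here $C_1$ is the absolute constant given by the next statement.

**Proposition 1.** *Let $L$ be small and $p\in M$. There is an $L$-chart $\Phi$ at $p$. Given a closed topological disc $Q$ of area at most $L^2$, one can choose $\Phi$ together with a holomorphic function $\zeta$ near $Q$ so that $\big|\log|d\zeta|\big|\le C_1L^2$, and $\zeta=\Phi$ near one prescribed connected compact subset of $Q\cap\overline B(p,L)$.*

*Proof.* Take a smooth neighborhood $U$ of $Q\cup\overline B(p,10L)$ of area $O(L^2)$. Solve $\Delta u=K$ on $U$ with zero boundary values. Then $e^{2u}g$ is flat, and $|u|\le v$, where $-\Delta v=1$ with zero boundary values.

Let $\mu(t)$ be the area of $\{v>t\}$. As in [Talenti, 1976], the coarea formula and Cauchy–Schwarz give
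$$c\mu\le\operatorname{length}\{v=t\}^2\le\mu\cdot(-\mu').$$
Hence $\max v=O(L^2)$. Let $\Phi$ and $\zeta$ be developing maps of $e^{2u}g$ on the ball and near $Q$. Near a connected common subset they differ by one rigid motion, which we remove. ∎

In particular, $\mathcal D(\Omega)=O(A)$ when $b=0$. We need two further properties of charts.

**(C1)** On $B(p,3L)$, we have $|\Phi(x)-\Phi(y)|=(1+O(L^2))\,d(x,y)$. In the coordinate $z=\Phi$, and for $q$ in this ball, the gradient of $d(\cdot,q)^2$ is $2(z-q)(1+O(L^2))$.

Indeed, $u=\log|d\Phi|$ is $O(L^2)$ and has bounded Laplacian in the flat metric $|d\Phi|^2$. The interior gradient estimate gives $|\nabla u|=O(L)$. So the images of geodesic segments turn by $O(L^2)$, which gives both claims.

**(C2)** If two charts of scale at most $L$ are defined on $B(q,2r)$, then $d\Phi/d\tilde\Phi=e^{i\theta}(1+O(L^2))$ on $B(q,r)$ for a constant $\theta$.

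This holds because the logarithm of the ratio is holomorphic with real part $O(L^2)$, so its derivative is $O(L^2/r)$ on the smaller ball.

## 3 Buckled Unfolding

The construction has three steps:

- Cut $\Omega$ into small joints, short beams and dead ends.
- Place the joints and cuts in the plane so that the ends of each beam either fit already or are too close together.
- Bend the beams to take up the excess length.

We set
$$n=1+b,\qquad \delta=(nA)^{2/3},\qquad L_0=\sqrt\delta,\qquad T=A/\delta=L_0/n,$$
and assume that $\delta$ is sufficiently small. Note that $A\le L_0^2$.

### 3.1 Joints and beams

**Proposition 2.** *There are finitely many disjoint arcs, called cuts, of total length $O(A/T)$ and each of diameter at most $4T$, which divide $\Omega$ into the following parts.*

1. *A closed set $J$ of joints, covered by $O(n)$ balls of radius $O(T)$.*
2. *Dead ends. Each is a disc attached to $J$ along one cut.*
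3. *Beams. Each is a disc attached to the rest along two cuts at distance at least $T$ from each other. It has a compact path-connected core of diameter at most $14T$ containing both cuts.*

*Proof.* Around the points of a maximal $T$-separated subset of $\Omega$, draw circles with independent radii uniform in $[T,2T]$. Each point of $M$ lies in $O(1)$ of the corresponding annuli. By the coarea and area formulas, the expected length of the circles inside $\Omega$ is $O(A/T)$, and the expected number of their crossings inside $\Omega$ is $O(A/T^2)=O(n)$. Fix radii that satisfy both bounds and put the circles and $\partial\Omega$ in general position.

Delete a tiny disc around each crossing in $\Omega$, and around one point of each circle contained in $\Omega$. There are $O(A/T^2)$ such circles, so the remaining surface has first Betti number $O(n)$. The circles divide it along disjoint arcs into cells of diameter at most $4T$.

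Form the graph whose vertices are the cells and whose edges are these arcs. By the Euler characteristic, the first Betti numbers of the graph and of all the cells sum to $O(n)$. Mark one arbitrary cell, every cell that is not a disc, and every cell touching a deleted disc. Repeatedly prune unmarked leaves. Then mark the remaining vertices of degree at least three. There are now $O(n)$ marked cells, and the other remaining cells form $O(n)$ chains.

Along each chain, start at the first arc and advance to the first later arc at distance at least $T$ from it. Then repeat from that arc. Each completed run of cells has diameter at most $14T$. It is the core of a beam, which consists of the run and the pruned trees attached to it. The unfinished last run also has diameter at most $14T$.

Let $J$ consist of the unfinished runs, the marked cells and the deleted discs. The pruned trees attached to $J$ are the dead ends. The cuts are the arcs that bound beams or dead ends. ∎

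For a beam $Q$, let $a_Q$ be its area plus $T$ times the total length of its two cuts. Then $\sum a_Q=O(A)$. Call $Q$ *$L$-stiff* if $a_Q\ge AT/L$. There are $O(L/T)$ such beams, so their cores can be covered by balls of total radius $O(L)$. Every other beam satisfies
$$a_Q/T^2<\delta/L. \tag{1}$$

### 3.2 Growing balls

Two intersecting balls lie in one ball whose radius is the sum of theirs. Any finite family can therefore be *merged* into a disjoint family without increasing its total radius.

To *grow* a disjoint family, keep the centers fixed, let each radius satisfy $\dot r=r$, and merge whenever balls touch. After time $t$, the total radius has grown by a factor of at most $e^t$. For $x$ in the initial union, let $c_t(x)$ and $r_t(x)$ be the center and radius of its ball at time $t$.

The distance from $x$ to the complement of its ball increases at rate $r_t(x)$ and does not decrease at a merge. Hence, if $x$ and $y$ lie in different balls throughout $[0,t^*)$,
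$$\int_0^{t^*}\big(r_t(x)+r_t(y)\big)\,dt\le d(x,y). \tag{2}$$

Put
$$\Lambda=2e^{16},\qquad \eta_*=\Lambda^{-4}/100,\qquad L_j=\Lambda^jL_0,\qquad \eta_j=C_0L_j^2,$$
where $C_0$ is a large constant to be chosen. Let $m$ be the last index with $\eta_m\le\eta_*$. We define nested families of disjoint closed balls.

- $\mathcal B_0$ covers $J$, all cuts, and the cores of the $L_0$-stiff beams.
- For $j<m$, obtain $\mathcal B_{j+1}$ by growing $\mathcal B_j$ for time $16$, adding balls that cover the cores of the $L_{j+1}$-stiff beams, and merging.
- Obtain $\mathcal B_{m+1}$ by growing $\mathcal B_m$ for time $\tau=16\Lambda^2/\eta_*\ge16/\eta_m$.

By Section 3.1 and induction, $\mathcal B_j$ has total radius at most $C_2L_j$ for $j\le m$, with an absolute constant $C_2\ge14$. For $\mathcal B_{m+1}$ the bound is $C_2e^\tau L_m$. When $C_0$ is large, all these balls are small and geodesically convex.

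### 3.3 Placing the joints

In this subsection, $o(1)$ denotes a quantity that tends to zero uniformly as $C_0\to\infty$. Any error $O(L_j^2)$ is thus $o(\eta_j)$.

For each $B\in\mathcal B_j$ with $1\le j\le m+1$, choose a chart $\Phi_B$ at its center, with scale equal to the above bound on the total radius. Working downward and using (C2), rotate these charts so that
$$d\Phi_B/d\Phi_{B^+}=1+O(L_j^2)\quad\text{on }B, \tag{3}$$
where $B^+\in\mathcal B_{j+1}$ contains $B$.

We define maps $F_j$ on $\bigcup\mathcal B_j$ by descending induction, starting from $F_{m+1}=0$. If $x\in\bigcup\mathcal B_j$ lies in $B\in\mathcal B_{j+1}$, set
$$G_j=F_{j+1}-(1-\eta_j)\Phi_B,\qquad F_j(x)=(1-\eta_j)\Phi_B(x)+\operatorname{avg}_t\,G_j(c_t(x)). \tag{4}$$
The average is over the time during which $\mathcal B_j$ grows. It is constant on each ball of $\mathcal B_j$, so $dF_j=(1-\eta_j)\,d\Phi_B$. With (3), this gives
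$$dG_j=-(\eta_{j+1}-\eta_j)(1+o(1))\,d\Phi_B\qquad(j<m). \tag{5}$$

Let $F=F_0$. On each ball of $\mathcal B_0$, it is $1-\eta_0$ times a chart of scale $C_2L_1$. The next statement says that $F$ pulls different balls toward each other, by an amount at least comparable to any sideways shift or rotation between them.

**Proposition 3.** *The following holds for a sufficiently large absolute $C_0$. Let $x,y$ lie in different balls of $\mathcal B_0$, with $d(x,y)\le14L_0$. Let $j$ be the largest index not exceeding $m$ for which they lie in different balls of $\mathcal B_j$. Let $\zeta$ be a $14L_0$-chart at $x$, rotated so that $(dF/d\zeta)(x)>0$. Then*
$$Z=\frac{F(y)-F(x)}{\zeta(y)-\zeta(x)},\qquad \theta=\arg\frac{dF}{d\zeta}(y)\in[-\pi,\pi]$$
*satisfy $|Z|\le1-\eta_j/4$ and $|Z-1|+|\theta|\le C\eta_j$.*

*Proof.* Write $d=d(x,y)$. For $i<j$, equations (4) and (5) give
$$|F_i(x)-F_{i+1}(x)|=\big|\operatorname{avg}_t\,[G_i(c_t(x))-G_i(x)]\big|\le2(\eta_{i+1}-\eta_i)\operatorname{avg}_t r_t(x),$$
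and likewise for $y$. The two points stay in different balls while $\mathcal B_i$ grows. Applying (2) and summing over $i$,
$$|F(x)-F_j(x)|+|F(y)-F_j(y)|\le\eta_jd/8. \tag{6}$$

*Case $j<m$.* Both points lie in one ball $B\in\mathcal B_{j+1}$, and we use $\Phi_B$ as a coordinate on it. Let $c=c_t(x)$ and $c'=c_t(y)$ during the growth of $\mathcal B_j$. By (2), $\operatorname{avg}_t|c'-c|\le2d$. We claim that
$$\langle c'-c,\;y-x\rangle\ge-o(1)\,|c'-c|\,d. \tag{7}$$
This is trivial if $c=c'$. Otherwise the two balls are disjoint, so $d(x,c)\le d(y,c)$ and $d(y,c')\le d(x,c')$. The function $P=d(\cdot,c)^2-d(\cdot,c')^2$ therefore has $P(y)\ge P(x)$. The geodesic from $x$ to $y$ stays within $3d(c,c')$ of both centers. Along it, (C1) gives $\nabla P=2(c'-c)+o(1)|c'-c|$. Integrating proves (7).

Equations (4), (5) and (7) now give
$$\frac{F_j(y)-F_j(x)}{y-x}=1-\eta_j-(\eta_{j+1}-\eta_j)\,u,\qquad|u|\le3,\quad\operatorname{Re}u\ge-o(1).$$
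This ratio is $1+O(\eta_j)$, and its modulus is at most
$$1-\eta_j+o(\eta_j)+9\Lambda^4\eta_j^2\le1-3\eta_j/4.$$
By (3), $dF/d\Phi_B=1+O(\eta_j)$ at both $x$ and $y$. By (C2), $d\zeta/d\Phi_B=e^{i\phi}(1+o(\eta_j))$ along the geodesic between them. The normalization of $\zeta$ forces $e^{i\phi}=1+O(\eta_j)$. Together with (6), these estimates prove both claims.

*Case $j=m$.* Here $F_m(x)=(1-\eta_m)\operatorname{avg}_t[\Phi_B(x)-\Phi_B(c_t(x))]$, and similarly for $y$. At times when the points share a ball, the difference of the two brackets has modulus at most $(1+o(\eta_m))d$. By (2), the other times contribute at most $2d/\tau\le\eta_md/8$ to the average. With (6) and (C1), this gives $|Z|\le1-\eta_m/4$. The second claim is automatic, since $\eta_m\ge\eta_*/\Lambda^2$. ∎

We now fix $C_0$, so that $\eta_0=O(\delta)$.

### 3.4 Bending a beam

A beam of any shape can have its ends brought closer by a fraction $\epsilon$, at a cost of $\sqrt\epsilon$ times its normalized area.

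**Proposition 4.** *For each $N\ge1$ there are $s_N,C_N>0$ with the following property. Let $Q$ be a disc with piecewise smooth boundary and $\zeta$ a holomorphic immersion of a neighborhood of $Q$. Measure lengths and areas with $|d\zeta|$. Let $e\ni x$ and $e'\ni y$ be disjoint boundary arcs, with $\zeta(x)=0$ and $\zeta(y)=1$. Suppose that:*

- *some path from $x$ to $y$ in $Q$ satisfies $|\zeta|\le N$;*
- *the area of $Q$ and the lengths of $e,e'$ are at most $s\le s_N$;*
- *$0<\epsilon<1$, $\;|Z|\le1-\epsilon$, and $|Z-1|+|\theta|\le N\epsilon$.*

*Then there are maps $f:Q\to\mathbb C$ and $v:Q\to\mathbb R$, Lipschitz for the path metric, with*
$$|df-e^{iv}d\zeta|\le C_N\,s\sqrt\epsilon\quad\text{a.e.},$$
*such that $(f,v)=(\zeta,0)$ near $e$ and $(f,v)=(Z+e^{i\theta}(\zeta-1),\theta)$ near $e'$.*

The proof is in Appendix A.

### 3.5 Assembly

*Proof of Theorem 1.* Put $f=F$ on $J$ and on every cut. Each cut is connected, so it lies in one ball of $\mathcal B_0$.

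Let $Q$ be a beam, and choose points $x,y$ on its two cuts. Apply Proposition 1 with $p=x$ and $L=14L_0$, taking the core as the prescribed subset. This gives $\zeta$ on $Q$ with $|d\zeta|=1+O(\delta)$, equal to a chart near the core. Rotate it so that $(dF/d\zeta)(x)>0$.

If $x$ and $y$ lie in the same ball of $\mathcal B_0$, let $f_Q=F(x)+\zeta-\zeta(x)$. By (C2), $f_Q(y)=F(y)+O(\delta T)$.

Otherwise take $j,Z,\theta$ from Proposition 3. The beam is not $L_j$-stiff, because its connected core would then lie in one ball of $\mathcal B_j$. Normalize $\zeta$ by the similarity sending $\zeta(x),\zeta(y)$ to $0,1$. By (1), Proposition 4 applies with an absolute $N$ and
$$s=O(\delta/L_j)=O(\sqrt\delta),\qquad\epsilon=\eta_j/4=O(L_j^2).$$
The resulting error is $O(s\sqrt\epsilon)=O(\delta)$, whatever the value of $j$. Undoing the normalization gives a map $f_Q$ that agrees with $F$ at $x$ and $y$, both in value and in the argument of its derivative.

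In either case, (C2) shows that $F-f_Q$ is $O(\delta)$-Lipschitz on each cut and has size $O(\delta T)$ there. The cuts are at least $T$ apart, so it is $O(\delta)$-Lipschitz on their union. Extend it to an $O(\delta)$-Lipschitz function on $M$, one real coordinate at a time, and add the extension to $f_Q$. This defines $f$ on $Q$.

For a dead end, apply Proposition 1 with its cut as the prescribed subset. Match $\zeta$ to $F$ at one point of the cut, in value and in the argument of the derivative, and correct it in the same way.

The map $f$ is continuous, and locally Lipschitz in the interior of $\Omega$. On each part, $df$ is within $O(\delta)$ of a continuous field of linear isometries. Along each cut, the fields on the two sides agree to within $O(\delta)$. Hence, in normal coordinates on a small ball around any interior point, $f$ is a linear isometry plus an $O(\delta)$-Lipschitz map. So $f$ is an unfolding of distortion $O(\delta)$. ∎

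### 3.6 Discussion

**Scale.** If $|K|\le k$ and the injectivity radius is at least $k^{-1/2}$, rescaling gives $\mathcal D(\Omega)\le C(k(1+b)A)^{2/3}$ whenever $k(1+b)A\le c$.

**The exponent.** A heuristic explains the value $2/3$. In a framework of size $\ell$, curvature creates a relative length mismatch $\ell^2$. One can accept this as distortion, or absorb it by waves of slope $\ell$. The bars have width about $A/\ell$, and $b$ loops can shorten their free length to $\ell/b$, so the waves cost $bA/\ell$. The two costs agree at $\ell=(bA)^{1/3}$.

## 4 Results on Spherical Trusses

We now prove Theorem 2. We work in the gnomonic chart of the unit sphere. Straight segments are geodesics, and on $|z|=O(\ell)$ spherical and Euclidean lengths agree up to a factor $1+O(\ell^2)$.

### 4.1 Four points

Let $\Gamma_0$ consist of the six segments joining $0$, $\ell$, $i\ell$ and $-(1+i)\ell$.

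**Proposition 5.** *For small $\ell$, every map of these four points to the plane changes one of their spherical distances by a relative amount of at least $c\ell^2$.*

*Proof.* The three spherical angles at $0$ are $\pi/2$, $3\pi/4$ and $3\pi/4$. By Legendre's theorem, a planar triangle with the same sides as one of these spherical triangles has each angle smaller by a third of the area, up to $O(\ell^4)$. If all relative errors are at most a small $\xi$, the three image angles therefore sum to at most $2\pi-c\ell^2+C\xi$. But three planar rays whose pairwise angles are close to the values above have angle sum exactly $2\pi$. ∎

This also proves the claim in Section 1.2 about maps that keep the edges straight.

### 4.2 Bracing

To *brace* a segment $[p,p']$ with an integer $R\ge4$, put $u=(p'-p)/R$ and $p_j=p+ju$. Replace the segment by all the segments spanned by the quadruples
$$\{p_{j-1},\;p_j,\;p_{j+1},\;p_j+iu\},\qquad0<j<R.$$
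These are at most $6R$ segments, each of length at most $2|u|$, and they cover $[p,p']$.

Suppose a planar map $f$ preserves the Euclidean distance between the endpoints of each new segment up to a factor $1\pm\eta$, with $\eta$ small. By trilateration from three noncollinear points, the image of each quadruple is within $O(\eta|u|)$ of a congruent copy. So the polygon $f(p_0),\dots,f(p_R)$ turns by $O(\eta)$ at each vertex. Projecting it onto the direction of its first edge gives
$$|f(p')-f(p)|\ge(1-CR^2\eta^2)\sum_j|f(p_{j+1})-f(p_j)|. \tag{8}$$

Fix integers $k\ge0$, $R\ge4$ and $R_1,\dots,R_k\in[4,R]$. With a small absolute constant $c_0$, set
$$P=R_1\cdots R_k,\qquad\ell^2=\frac{c_0}{(k+1)R^2},\qquad h=\frac\ell P,\qquad\rho=\frac{2^{k+6}h}{R}.$$
Obtain $\Gamma_j$ by bracing every segment of $\Gamma_{j-1}$ with $R_j$. Let $\Omega$ be the closed Euclidean $\rho$-neighborhood of $\Gamma_k$, with $\rho$ increased slightly if needed to make it a region. It lies in $|z|=O(\ell)$, since the maximal segment length at least halves at each generation.

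**Proposition 6.** *This region has area $O(24^k/(PR^3))$, first Betti number $O_k(P)$, and*
$$\mathcal D(\Omega)\ge\frac{c}{(k+1)R^2}.$$
*For $k=0$ and large $R$, its first Betti number is $3$.*

*Proof.* The family $\Gamma_k$ has at most $6^{k+1}P$ segments, each of length at most $2^{k+2}h$. This gives the area bound. Their endpoints lie in the lattice $h\mathbb Z[i]$, so the neighborhood of each segment meets those of $O_k(1)$ other distinct segments. These neighborhoods are convex, so the nerve theorem bounds the first Betti number by $O_k(P)$. For $k=0$ and large $R$, the region retracts onto $\Gamma_0$.

Let $f$ be an unfolding of distortion $\delta\le\ell^2$. If none exists, we are done. Brace $\Gamma_k$ once more with $R$ to obtain $\Gamma_{k+1}$. For a segment $[p,p']$ of any generation, let
$$\lambda=|f(p')-f(p)|/d(p,p').$$
The segment is a geodesic in the interior of $\Omega$, so $\lambda\le e^\delta$.

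For the last generation we also have $\lambda\ge e^{-\delta}$, by John's argument. Each quadruple lies within $\rho/16$ of a point $q\in\Gamma_k$, and $B(q,\rho/2)\subset\Omega$. Lifting rays from $f(q)$ gives a branch of $f^{-1}$ on the planar disc of radius $e^{-\delta}\rho/2$. This branch is $e^\delta$-Lipschitz because the disc is convex. By connectedness it inverts $f$ on $B(q,e^{-2\delta}\rho/2)$, which contains the quadruple.

Now go back through the generations. As long as $\lambda\ge e^{-\delta}-\ell^2$ on one generation, (8) applies with $\eta=O(\ell^2)$. Spherical lengths add along a segment, so the minimum of $\lambda$ on the preceding generation is smaller by at most $CR^2\ell^4$. The total loss is at most $C(k+1)R^2\ell^4=Cc_0\ell^2$, so the induction continues to the end when $c_0$ is small.

On $\Gamma_0$ we obtain $|\lambda-1|\le2\delta+Cc_0\ell^2$. For small $c_0$, Proposition 5 forces $\delta\ge c\ell^2$. ∎

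### 4.3 Optimality

*Proof of Theorem 2.* (a) Fix an integer $k_0\ge3\gamma/(1-\gamma)$. Choose $H_\gamma\ge1$ so that the Betti bound in Proposition 6 is at most $H_\gamma P$ for all $k\le k_0$. Put $R=\lceil C_\gamma(bA)^{-1/3}\rceil$ with $C_\gamma$ large. Then $R\ge A^{-(1-\gamma)/3}$, so $R^{k_0}\ge b$.

Let $X=\max(1,b/H_\gamma)$. There is a product $P$ of at most $k_0$ integers in $[4,R]$, possibly empty, with $X/4\le P\le X$. The corresponding region has first Betti number at most $b$. Its area is at most $A$ when $C_\gamma$ is large, and its distortion is at least $c_\gamma(bA)^{2/3}$.

(b) Take $R=R_1=\dots=R_k=100$. The area is $O(0.24^k)$ and the distortion is at least $c/(k+1)$. Choose $k$ of order $\log(1/A)$. ∎

## 5 Conclusions

For small $A$ and $3\le b\le A^{-\gamma}$, with $\gamma<1$ fixed, the worst-case length distortion of regions in oriented surfaces of bounded geometry has order $(bA)^{2/3}$. Curvature hidden in voids does not by itself prevent a nearly isometric unfolding, provided that geodesics may bend and distant parts may overlap.

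Several cases remain open. For $b=1$ and $b=2$, our results only place the worst case between $cA$ and $CA^{2/3}$. For unrestricted $b$, we do not know whether it tends to zero with $A$. We have not treated globally injective maps, higher dimensions, or the computation of the unfolding from samples.

## A Proof of Proposition 4

We turn the beam into a linkage with three hinges, each spread over many short cross-sections. We choose $\kappa$ small in terms of $N$, and then $s_N\le\kappa^2/3$. A *crosscut* is an arc in $Q$ with only its endpoints on $\partial Q$.

**Cross-sections.** Consider three families of plane curves, in this order:

1. the circles $|z|=r$, with $r$ increasing in $[\kappa,2\kappa]$;
2. the lines $\operatorname{Re}z=r$, with $r$ increasing in $[\frac12,\frac12+\kappa]$;
3. the circles $|z-1|=r$, with $r$ decreasing in $[\kappa,2\kappa]$.

Each curve separates $\zeta(e)$ from $\zeta(e')$ and from all later curves. For an open set of parameters of full measure, its preimage avoids the corners of $Q$ and is transverse to $\partial Q$. Since $Q$ is a disc, some component of the preimage is a crosscut separating $e$ from $e'$. Select the first such crosscut, counting from $e$. It varies smoothly with the parameter on this open set.

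The selected crosscuts occur in the same order as the curves. Indeed, some component of the preimage of an earlier curve separates $e$ from a later selected crosscut, and hence also from $e'$.

By the coarea formula, at least half the parameters in each family give crosscuts of length less than $3s/\kappa\le\kappa$. Each crosscut meets the given path, so its image lies in $|z|\le N+1$. In the second family we also apply the pigeonhole principle to the heights of the images. In each family we can thus keep finitely many closed parameter intervals, of total length at least $c\kappa^2/N$, whose crosscuts have length less than $3s/\kappa$ and images in a common set of diameter $O(\kappa)$.

These crosscuts sweep out disjoint, ordered bands. Concatenate and rescale their parameters to define $t:Q\to[0,3]$, running through $[j-1,j]$ in the $j$-th family and locally constant off the bands. Then $|dt|\le CN/\kappa^2$, with $t=0$ near $e$ and $t=3$ near $e'$. Let $q(t)$ be the image of the midpoint of the crosscut with parameter $t$.

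**Development.** Let $V:[0,3]\to\mathbb R$ be affine between integers, with values $0,\alpha,\beta,\theta$ at $0,1,2,3$. Put
$$v=V(t),\qquad f=e^{iV(t)}\zeta-\int_0^tq\,d(e^{iV}).$$
This moves each cross-section rigidly. We have
$$|df-e^{iv}d\zeta|=|\zeta-q(t)|\,|V'(t)|\,|dt|\le CN\kappa^{-3}s\max|V'|. \tag{9}$$
It remains to choose $\alpha,\beta=O_N(\sqrt\epsilon)$ so that $f(y)=Z$.

Let $p_j=\int_{j-1}^jq\,dt$, and put $a_1=p_2-p_1$ and $a_2=p_3-p_2$. On $[j-1,j]$, the function $q-p_j$ has mean zero and size $O(\kappa)$. Therefore
$$f(y)=p_1+e^{i\alpha}a_1+e^{i\beta}a_2+e^{i\theta}(1-p_3)+E(\alpha,\beta),\qquad|E|\le C\kappa\max|V'|^2, \tag{10}$$
where $E$ is continuous. The positions of the three families give
$$p_1=O(\kappa),\quad p_3=1+O(\kappa),\quad\tfrac14\le|a_1|,|a_2|\le N+3,\quad|a_1|-|a_2|=O(\kappa).$$

**Closing the linkage.** Suppose first that $|Z|\ge1/24$. Put $S=a_1+a_2=1+O(\kappa)$ and $Z'=Z-p_1-e^{i\theta}(1-p_3)$. Then $Z'-S=Z-1+O(\kappa N\epsilon)$, and so
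$$|Z'|^2-|S|^2=|Z|^2-1+O_N(\kappa\epsilon)\le-\epsilon+O_N(\kappa\epsilon).$$
For small $\kappa$, every $Y$ in the disc $\mathcal Y=\{|Y-Z'|\le\epsilon/100\}$ therefore satisfies
$$\big||a_1|-|a_2|\big|<\tfrac1{40}\le|Y|<|S|\le|a_1|+|a_2|,\qquad Y-S=O_N(\epsilon).$$

Let $\psi_0\in[-\pi,\pi]$ be the signed angle from $a_1$ to $a_2$. Define $\psi(Y)\in(-\pi,\pi)$, with the sign of $\psi_0$ (positive if $\psi_0=0$), by
$$|Y|^2=|a_1|^2+|a_2|^2+2|a_1||a_2|\cos\psi.$$
Since $\arccos$ is Hölder of exponent $\frac12$, the angle $\phi=\psi-\psi_0$ is $O_N(\sqrt\epsilon)$. Define $\alpha$ and $\beta$ by
$$e^{i\alpha}=\frac{Y}{a_1+e^{i\phi}a_2}=1+O_N(\sqrt\epsilon),\qquad\beta=\alpha+\phi.$$
The arguments of the numerator and denominator each vary by at most $\pi$ over $\mathcal Y$. So $\alpha$ has a continuous branch of size $O_N(\sqrt\epsilon)$. By construction, $e^{i\alpha}a_1+e^{i\beta}a_2=Y$.

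These angle bounds do not depend on $\kappa$. We can therefore fix $\kappa$ so small that (10) gives $|E|\le\epsilon/100$ on $\mathcal Y$. The continuous map $Y\mapsto Z'-E(\alpha(Y),\beta(Y))$ then sends $\mathcal Y$ to itself. By Brouwer's theorem it has a fixed point, at which $f(y)=Z$. Equation (9) gives the required bound.

**Small targets.** If $|Z|<1/24$, then $\epsilon\ge1/(2N)$. The same slicing gives a separating crosscut of length $O(s)$ on a circle $|\zeta|=r$ with $r\in[\frac1{10},\frac15]$. Let $z_0$ be a point of its image, and keep $f=\zeta$ on the side containing $e$.

On the other side, use the coordinate $(\zeta-z_0)/(1-z_0)$. The new target $(Z-z_0)/(1-z_0)$ has modulus in $[\frac1{24},\frac13]$. After decreasing $s_N$, the case already proved applies with $\frac12$, $2N+3$ and $O(s)$ in place of $\epsilon$, $N$ and $s$. Its error is $O_N(s)=O_N(s\sqrt\epsilon)$. ∎

## References

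Arias-Castro, E. and Chau, P. A. (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

Bonk, M. and Lang, U. (2003). Bi-Lipschitz parameterization of surfaces. *Math. Ann.*, 327.

Budninskiy, M., Yin, G., Feng, L., Tong, Y., and Desbrun, M. (2018). Parallel transport unfolding: a connection-based manifold learning approach. arXiv:1806.09039.

Donoho, D. L. and Grimes, C. (2003). Hessian eigenmaps: locally linear embedding techniques for high-dimensional data. *Proc. Natl. Acad. Sci.*, 100.

Farr, R. S. and Mao, Y. (2008). Fractal space frames and metamaterials for high mechanical efficiency. *EPL*, 84.

Hebey, E. (1999). *Nonlinear Analysis on Manifolds: Sobolev Spaces and Inequalities*. Courant Lecture Notes 5.

Jerrard, R. L. (1999). Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal.*, 30.

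John, F. (1968). On quasi-isometric mappings, I. *Comm. Pure Appl. Math.*, 21.

Kuiper, N. H. (1955). On $C^1$-isometric imbeddings. *Indag. Math.*, 17.

Milnor, J. (1969). A problem in cartography. *Amer. Math. Monthly*, 76.

Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.*, 60.

Petrunin, A. (2026). Milnor's cartography problem. arXiv:2608.20265.

Sandier, E. (1998). Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.*, 152.

Talenti, G. (1976). Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa*, 3.

Tenenbaum, J. B., de Silva, V., and Langford, J. C. (2000). A global geometric framework for nonlinear dimensionality reduction. *Science*, 290.
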